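# A Phase Transition in the Cost of Dichotomization for High Dimensional Latent Gaussian Copula Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent Gaussian copula model treats binary data as a thresholded Gaussian vector. We ask when the latent correlations can be estimated as accurately as from the Gaussian vector itself, up to a factor independent of the dimension. Suppose that the latent vector follows an approximate factor model, with any number of factors of any strength, and that the factors explain at most a fraction $h$ of each variance. The answer changes at $h=1/2$. For $h<1/2$, the binary data keep a constant fraction of the Fisher information in every parameter direction. For $h\ge 1/2$ this fails, and for $h>1/2$ the loss in dimension $d$ can be $d^{4h-2}$, up to logarithms. The same threshold decides whether a latent precision matrix with degree $s$ can be estimated entrywise at the oracle rate $\sqrt{\log d/n}$, uniformly in $s$. Rank-based estimation does not attain the information bound. It can lose a factor of order $d^2$ with a single factor.

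**Keyword:** Approximate factor model, Binary data, Fisher information, Gaussian copula, Latent graphical model, Mixed data, Phase transition

## 1 Introduction

Binary measurements are often modeled as indicators that unobserved Gaussian variables exceed unknown cutoffs. Fan et al. (2014) brought this model into high dimensional statistics. They estimated each latent correlation from Kendall's tau and passed the result to Gaussian procedures for graph estimation and principal component analysis. Their main conclusion is that these procedures keep the error bounds they have when the latent variables are observed. The approach has since been extended to ordinal, truncated and general mixed data (Feng and Ning, 2019; Yoon et al., 2020; Göbler et al., 2022).

That conclusion compares upper bounds for particular procedures. It leaves open whether the best procedure for binary data is comparable to the best procedure for latent data. For example, the entrywise bound of Fan et al. (2014) for the precision matrix grows with the square of its $\ell_1$ norm. For Gaussian data this factor can be removed (Ren et al., 2015).

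For two variables, the cost of dichotomization is classical (Cohen, 1983). Pairwise and full likelihood methods have also long been compared in psychometrics (Jöreskog and Moustaki, 2001). In high dimensions, Barber and Kolar (2018) and Zou and Vershynin (2026) proved concentration inequalities for Gaussian signs, with constants depending on the condition number. Dirksen et al. (2022) obtained operator norm bounds for one-bit covariance estimation. Closest to our question, Cheng and Chen (2026) showed that one-bit sampling costs only a constant factor in a Toeplitz estimation problem near white noise. Their general variance bound grows with the square of the largest eigenvalue. Common factors, which are typical of item response and expression data, can make this eigenvalue as large as the order of the dimension. We know of no earlier comparison that covers all parameter directions and arbitrarily many factors.

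We give such a comparison for approximate factor models (Chamberlain and Rothschild, 1983; Fan et al., 2013). The deciding quantity is the largest share $h$ of a variable's variance that is due to the factors.

1. If $h<1/2$, the Fisher information matrix of the binary data dominates a constant multiple of that of the latent data (Theorem 3.1). The constant does not depend on the dimension or on the number or strength of the factors.
2. If $h\ge1/2$, no such constant exists. For $h>1/2$, the loss is polynomial in the dimension (Theorem 3.2).
3. The same dichotomy holds for the minimax rate of latent graph estimation (Theorems 4.1 and 4.2).

Several tools in the proofs are borrowed. We split off independent noise as in Barber and Kolar (2018), and we use the variance inequality of Brascamp and Lieb (1976). We also use orthogonal estimating functions (Neyman, 1959) and inverse probability weighting (Horvitz and Thompson, 1952). A step in Lemma A.2 is related to the chaos Bessel inequality of Cheng and Chen (2026). That inverse density weights in binary response models may have infinite variance is known from Lewbel (2000) and Khan and Tamer (2010).

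Section 2 defines the model and the efficiency of dichotomization. Section 3 states the phase transition. Sections 4 and 5 treat graph estimation and mixed data, and Section 6 lists open questions. Proofs are in the appendix.

## 2 Background

### 2.1 Notation

For a positive semidefinite matrix $A$, a vector $x$ and a symmetric matrix $B$, write $|x|_A^2=x^TAx$ and $\|B\|_A^2=\mathrm{Tr}(BABA)$. The Euclidean, Frobenius and entrywise maximum norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The standard normal distribution function is $\Phi$. The letters $c$ and $C$ denote positive constants that depend only on the parameters $h,\kappa,M$ below and may change between lines.

### 2.2 The Model

For binary data, the latent Gaussian copula model reduces to
$$X_j=I(Z_j>\Delta_j),\quad j=1,\dots,d,\qquad Z\sim N(0,\Sigma),$$
where $\Sigma$ is a correlation matrix (Fan et al., 2014, Section 3.1). Both $\Sigma$ and $\Delta$ are unknown. The latent graph is the support of $\Omega=\Sigma^{-1}$.

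**Definition 2.1.** The class $\mathcal F(h,\kappa,M)$ consists of the pairs $(\Sigma,\Delta)$, in any dimension, that satisfy the following conditions.

(A1) $\Sigma=\Sigma_f+\Sigma_u$, where $\Sigma_f\succeq0$, $\max_j(\Sigma_f)_{jj}\le h$ and $\kappa^{-1}I\preceq\Sigma_u\preceq\kappa I$.

(A2) $\max_j|\Delta_j|\le M$.

The decomposition need not be known or unique, and $\Sigma_f$ may have any rank. The choice $\Sigma_f=0$ covers all well-conditioned matrices. The choice $\Sigma_u=(1-h)I$ covers all correlation matrices with smallest eigenvalue at least $1-h$.

### 2.3 Efficiency of Dichotomization

Let $\theta$ collect $\Delta$ and the off-diagonal entries of $\Sigma$, and let $J_X(\theta)$ be the Fisher information of $X$. The oracle observes $Z-\Delta$, with each coordinate in unknown units. Let $J_Z(\theta)$ be its efficient information for $\theta$. Thus $J_Z^{-1}$ is the asymptotic covariance of the estimator formed from the standardized sample means and Pearson correlations of the latent data.

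**Definition 2.2.** The efficiency $\mathcal E(\Sigma,\Delta)$ is the largest number $e$ such that $J_X\succeq eJ_Z$.

The proofs use an equivalent form. A *direction* $a=(u,H)$, with $H$ symmetric, is the tangent at $t=0$ of the path $Z\sim N(tu,\Sigma+tH)$. Its score is
$$q_a=u^T\Omega Z+\tfrac12\{Z^T\Omega H\Omega Z-\mathrm{Tr}(\Omega H)\}.$$
Put $I_Z(a)=Eq_a^2$ and $I_X(a)=E\{E(q_a\mid X)^2\}$. For diagonal $D$, the direction $a_D=(-D\Delta,\,D\Sigma+\Sigma D)$ rescales $Z-\Delta$ and leaves the law of $X$ unchanged. With $I_Z^*(a)=\min_DI_Z(a+a_D)$, we have
$$\mathcal E(\Sigma,\Delta)=\inf\{I_X(a)/I_Z^*(a):I_Z^*(a)>0\}.$$

## 3 Information in Binary Data

### 3.1 The Phase Transition

**Theorem 3.1.** *If $h<1/2$, there is $c=c(h,\kappa,M)>0$ such that*
$$cJ_Z\preceq J_X\preceq J_Z\quad\text{for all }(\Sigma,\Delta)\in\mathcal F(h,\kappa,M).$$

The next theorem shows that the threshold is exact.

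**Theorem 3.2.** *Let $1/2\le h<1$. There are $d\times d$ correlation matrices $\Sigma_d\succeq(1-h)I$ such that $\mathcal E(\Sigma_d,0)\to0$. If $h>1/2$, they satisfy, for large $d$,*
$$\mathcal E(\Sigma_d,0)\le d^{-(4h-2)}(\log d)^C.$$

The value $1/2$ has a simple explanation. When the common component of a variable equals $x$, its bit measures that component with noise variance roughly $\exp\{x^2/(2-2h)\}$. For $x\sim N(0,h)$, this variance has a finite mean exactly when $h<1/2$. In small dimensions, the rare extreme values do little harm. With many factors, some are extreme in every observation, and estimating a contrast may require removing all of them at once.

### 3.2 Likelihood and Rank Based Estimators

For fixed $d$, the binary model is a smooth multinomial model. One Fisher scoring step from the rank-based estimator $\widehat\Sigma^{\rm rank}$ of Fan et al. (2014) and the marginal cutoff estimates has asymptotic covariance $J_X^{-1}$. Inverting the inequality in Theorem 3.1 gives the following result.

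**Corollary 3.1.** *Let $h<1/2$ and $(\Sigma,\Delta)\in\mathcal F(h,\kappa,M)$. For every differentiable vector-valued function of $\Sigma$, the one-step estimator has asymptotic covariance at most $C$ times that of the estimator based on the Pearson correlations of the latent sample.*

This covers partial correlations, regression coefficients, simple eigenvalues and their principal components, all with one constant. The rank-based estimator has no such guarantee, however small $h$ is.

**Proposition 3.1.** *Let $0<h<1$. For large even $d$, there are a one-factor model satisfying (A1) with $\kappa=1/(1-h)$, with $\Delta=0$, and a vector $x$ with the following property. The latent Pearson estimator of $x^T\Sigma x$ has asymptotic variance at most $C$, whereas $x^T\widehat\Sigma^{\rm rank}x$ has asymptotic variance at least $cd^2$.*

## 4 Latent Graph Estimation for Binary Data

Let $\mathcal G(h,\kappa,M,s)$ consist of the $d$-dimensional members of $\mathcal F(h,\kappa,M)$ for which each row of $\Omega$ has at most $s$ nonzero entries. We observe $n$ independent copies of $X$. On this class $\Omega$ has $\ell_1$ norm at most $\kappa\sqrt s$, so Theorem 4.2 of Fan et al. (2014) gives entrywise error $Cs\sqrt{\log d/n}$. Below the threshold, the factor $s$ can be removed.

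**Theorem 4.1.** *Let $h<1/2$ and $n\ge Cs^8\log d$. There is an estimator such that, uniformly over $\mathcal G(h,\kappa,M,s)$ and with probability at least $1-C/d$,*
$$\|\widehat\Omega-\Omega\|_{\max}\le C\sqrt{\log d/n}.\tag{1}$$
*If the latent sample is observed, (1) is attainable for every $h<1$.*

Thresholding $\widehat\Omega$ finds every edge of size greater than $2C\sqrt{\log d/n}$ and reports no false edge. For $h\ge1/2$, no estimator based on binary data satisfies (1) uniformly in $s$.

**Theorem 4.2.** *Let $1/2\le h<1$ and $\kappa\ge2/(1-h)$. There are numbers $\Lambda_h(s)\to\infty$ such that, for large $s$, $d\ge s^2$ and $n\ge s^4\log d$,*
$$\inf_{\widehat\Omega}\ \sup_{\mathcal G(h,\kappa,M,s)}\mathbb P\Big(\|\widehat\Omega-\Omega\|_{\max}\ge\Lambda_h(s)\sqrt{\log d/n}\Big)\ge\frac12 .$$
*For $h>1/2$, one can take $\Lambda_h(s)=s^{2h-1}(\log s)^{-C}$.*

In this range of sample sizes and for $h>1/2$, matching the accuracy of the oracle therefore requires at least $s^{4h-2}$ times as many observations, up to logarithms.

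## 5 Extension to Mixed Data

Suppose that some coordinates are observed as unknown strictly increasing transformations of $Z_j$. Set aside a third of the sample, and dichotomize each such coordinate at its median in that third. By Hoeffding's inequality, all the resulting cutoffs lie in $[-1,1]$ with probability at least $1-2de^{-cn}$. Conditionally on these cutoffs, the remaining data follow the binary model. Hence Theorem 4.1 holds for mixed data with arbitrary continuous margins.

The lower bound does not depend on the two endpoints of the edge being binary. The proof of Theorem 4.2 allows both endpoints to be observed exactly. The loss comes from dichotomizing the variables on which one must condition.

## 6 Discussion

Over approximate factor models, binary data match latent data up to a constant factor exactly when $h<1/2$. Three questions remain open. We do not know whether the exponent $4h-2$ is the worst possible. The constant in our proof of Theorem 3.1 is very small, and we have not optimized the condition $n\ge Cs^8\log d$. Finally, the estimator in Theorem 4.1 uses Gaussian orthant probabilities in dimension up to $2s$, and we make no claim about its running time.

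## A Appendix

Sections A.1–A.4 prove Theorem 3.1. The upper bound there is the data processing inequality. For the lower bound, we introduce a very noisy view $Y$ of the latent vector and construct a statistic of $(X,Y)$ that detects a given direction. We then show that this statistic is nearly determined by a sparse subsample of $X$.

### A.1 Preliminaries

Put $\delta=(1/2-h)/3$ and $\lambda=\min\{\delta,1/(2\kappa)\}$. Write $Z=W+\sqrt\lambda\,\xi$, where $\xi$ is standard normal and $W\sim N(0,\Gamma)$ is independent of it. Here $\Gamma=\Sigma-\lambda I\succeq\lambda I$. We regard a direction as perturbing the law of $W$, and a dot denotes differentiation along it.

Let $K$ be diagonal with entries $K_j\ge\kappa/\delta$, and let $\zeta$ be an independent standard normal vector. Define
$$Y=W+K^{1/2}\zeta,\quad G=\Gamma+K,\quad L=\Gamma G^{-1},\quad m=LY,\quad \Xi=(\Gamma^{-1}+K^{-1})^{-1}=LK.$$
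Then $W\mid Y\sim N(m,\Xi)$, and $m$ determines $Y$. Put
$$\sigma_j^2=\Xi_{jj}+\lambda,\qquad v_j=\sum_k\Xi_{jk}^2/K_k=(LKL^T)_{jj},\qquad \omega_j=e^{m_j^2}.$$
Since $I-L=KG^{-1}$ commutes with $L$,
$$\Xi=(I-L)\Gamma(I-L)^T+LKL^T\preceq K,\quad (I-L)G(I-L)^T\preceq K,\quad \mathrm{Var}\{((I-L)m)_j\}\le v_j\le1.\tag{2}$$
Also $\Xi\succeq(\Sigma_u-\lambda I)/(1+\delta)$. Hence $\Xi_{jj}\ge1/2+\delta$ and $\mathrm{Var}(m_j)\le1/2-\delta$. It follows that
$$E\omega_j^{1+\delta}\le C,\qquad (1+|x|)\exp\frac{(|x|+M+1)^2}{2\Xi_{jj}}\le Ce^{(1-\delta)x^2}.\tag{3}$$
These two bounds are where $h<1/2$ is needed.

Let $S'$ and $S''$ be independent random sets, each containing $j$ with probability $1/K_j$, independently over $j$. Put $O'=(S',X_{S'})$ and $O=(O',S'',X_{S''})$.

We use Theorem 4.1 of Brascamp and Lieb (1976): under a smooth density $e^{-V}$ with $\nabla^2V\succ0$,
$$\mathrm{Var}(f)\le E\{\nabla f^T(\nabla^2V)^{-1}\nabla f\}.$$
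We combine it with $-(\log\Phi)''(x)\ge ce^{-x^2/2}$ and the following inequality, valid for every vector $y$ and diagonal $D\succeq0$, with $0/0=0$:
$$x^T(\Gamma^{-1}+D)^{-1}x\le|x-y|_\Gamma^2+\sum_jy_j^2/D_j.\tag{4}$$

For $\mathbf B=(b,B)$ with $B$ symmetric, write $Q_B(x)=2b^Tx+x^TBx$ and $B[x]=b+Bx$. The derivative of $EQ_B(W)$ in the direction $a$ is $\langle\mathbf B,a\rangle=2b^Tu+\mathrm{Tr}(BH)$.

### A.2 Choice of the Noise Levels

Given $a=(u,H)$ and $K$, define
$$\mathbf P=(p,P)=(G^{-1}u,\,G^{-1}HG^{-1}),\qquad c_j=K_jE\,P[Y]_j^2,\qquad z_j=K_j^2P_{jj}.$$
The score of $Y$ is $q_Y=\{Q_P(Y)-EQ_P(Y)\}/2$. The conditional mean and covariance of $W$ given $Y$ have derivatives $\dot m=KP[Y]$ and $\dot\Xi=KPK$. In particular, $\dot\Xi_{jj}=z_j$.

**Lemma A.1.** *Let $0<\varepsilon\le\delta/\kappa$ and $I_Z^*(a)>0$. One can choose $K$ with $\varepsilon^{-1}\le K_j\le K_*:=\varepsilon^{-1}e^{2/\varepsilon}$, multiply $a$ by a positive number, and add some $a_D$, so that the following hold.*

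*(i) $I_Z^*(a)\le CK_*^2$.*

*(ii) $2|p|_G^2+\|P\|_G^2\le1$, $\ \sum_jc_j\le1$, $\ \sum_jz_j^2/K_j\le C$, and $\sum_jc_jv_j\le C\varepsilon$.*

*(iii) $\mathcal S:=\langle\mathbf P,a\rangle-\sum_jP_{jj}z_j-\sum_jz_j\sigma_j^{-2}E\{(m_j-\Delta_j)P[m]_j\}\ge1-C\sqrt\varepsilon$.*

*(iv) The score of $(Y,O)$ has second moment at most $C$.*

*Proof.* Consider the positive definite quadratic form
$$\begin{aligned}\mathcal V_K(\mathbf B)&=\tfrac12\mathrm{Var}\,Q_B(W)+2E|B[W]|_K^2+\sum_{j\ne k}K_jK_kB_{jk}^2\\&=2|b|_G^2+\|B\|_G^2-\sum_jK_j^2B_{jj}^2 .\end{aligned}$$
Let $\mathcal N(K)$ be the maximum of $2\langle\mathbf B,a\rangle-\mathcal V_K(\mathbf B)$ subject to $\langle\mathbf B,a_D\rangle=0$ for all $D$. It is positive because $I_Z^*(a)>0$. At the unique maximizer $\mathbf B$, we have $\mathcal N=\mathcal V_K(\mathbf B)=\langle\mathbf B,a\rangle$ and
$$-K_j\frac{\partial\mathcal N}{\partial K_j}=\tilde c_j:=2K_jE\,B[W]_j^2+2\sum_{k\ne j}K_jK_kB_{jk}^2,\qquad \sum_j\tilde c_j\le2\mathcal N .$$

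Start from $K_j=1/\varepsilon$ and solve
$$\frac{d}{dt}\log K_j=1+v_j/\varepsilon,\qquad 0\le t\le1/\varepsilon .$$
Along this flow,
$$\frac{d\,\Xi_{jj}}{dt}=\sum_k\Xi_{jk}^2K_k^{-1}(1+v_k/\varepsilon)\ge v_j .$$
Since $\Xi_{jj}\le1$, we get $\int v_j\,dt\le1$. Each $K_j$ therefore grows by a factor of at most $e^{2/\varepsilon}$, so $\log\mathcal N$ falls by at most $4/\varepsilon$. On the other hand, $d\log\mathcal N/dt\le-\sum_j\tilde c_jv_j/(\varepsilon\mathcal N)$. Thus $\sum_j\tilde c_jv_j\le4\varepsilon\mathcal N$ at some time. Fix that $K$ and scale $a$ so that $\mathcal N=1$.

By Lagrange's condition, we can add some $a_D$ so that $\langle\cdot,a\rangle$ is the $\mathcal V_K$ inner product with $\mathbf B$. With $\Theta=\mathrm{diag}(B)$, this gives
$$u=Gb,\quad H=GBG-K\Theta K,\quad p=b,\quad P=B-(I-L)^T\Theta(I-L).\tag{5}$$
It also gives $\langle\mathbf B',a\rangle^2\le\mathcal V_K(\mathbf B')$ for every $\mathbf B'$. Taking $Q_{B'}=q_a$ up to a constant, and using $G\preceq(1+\kappa K_*)\Sigma$, proves (i). Taking $\mathbf B'=\mathbf P$ proves the first bound in (ii), which implies the second.

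Since $\Gamma\succeq\lambda I$, we have $K_jB_{jj}^2\le C\tilde c_j$. By (5),
$$z_j=2K_j\Xi_{jj}B_{jj}-\sum_k\Xi_{jk}^2B_{kk}.$$
The square of the last sum is at most $v_j\sum_k\Xi_{jk}^2K_kB_{kk}^2$. Hence $\sum_jz_j^2/K_j\le C$. Next,
$$P[Y]=B[W]+(B-\Theta)K^{1/2}\zeta-\Theta(W-m)+L^T\Theta(Y-m).$$
The first three terms contribute at most $C\tilde c_j$ to $c_j$. By (2), the last satisfies $E|L^T\Theta(Y-m)|_K^2\le\sum_jK_jB_{jj}^2v_j\le C\varepsilon$. This completes (ii).

The constraint on $\mathbf B$ says that $E\{(Z_j-\Delta_j)B[Z]_j\}=0$. Conditioning on $Y$ gives
$$E\{(m_j-\Delta_j)P[m]_j\}=-\sigma_j^2B_{jj}-\sum_{k\ne j}B_{jk}\Xi_{jk}-E\{(m_j-\Delta_j)((B-P)m)_j\}.$$
As vectors in $j$, the last two terms have squared $|\cdot|_K$ norm at most $C\sum_j\tilde c_jv_j\le C\varepsilon$, by the Cauchy–Schwarz inequality, (2) and (5). Moreover, (5) gives $1=\langle\mathbf B,a\rangle=\langle\mathbf P,a\rangle+\sum_jB_{jj}z_j$, and $\sum_jP_{jj}z_j=\sum_jz_j^2/K_j^2\le C\varepsilon$. These facts prove (iii).

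Given $W$, the coordinates of $(Y,O)$ are independent. Their scores $\ell_j$ with respect to $W_j$ are centered and have conditional variance at most $C/K_j$. For a bounded statistic $F(Y,O)$, put $\bar F(W)=E(F\mid W)$. The derivative of $EF$ is $E\{u^T\nabla\bar F+\frac12\mathrm{Tr}(H\nabla^2\bar F)\}$. Insert (5) and remove each factor $\Gamma$ by Gaussian integration by parts. The derivative becomes $E(F\tilde q)$, where
$$\tilde q=\tfrac12\{Q_B(W)-EQ_B(W)\}+\sum_jK_jB[W]_j\ell_j+\tfrac12\sum_{j\ne k}K_jK_kB_{jk}\ell_j\ell_k .$$
Since $E\tilde q^2\le C\mathcal V_K(\mathbf B)=C$, (iv) follows. □

### A.3 A Conditional Variance Inequality

Let $\pi_j=\Phi\{(W_j-\Delta_j)/\sqrt\lambda\}$. Given $W$, the constant $1$ and the variables
$$n_j^{(1)}=\frac{K_jI(j\in S')-1}{\sqrt{K_j-1}},\qquad n_j^{(2)}=\frac{\sqrt{K_j}\,I(j\in S')(X_j-\pi_j)}{\sqrt{\pi_j(1-\pi_j)}}$$
form an orthonormal basis for functions of the $j$th coordinate of $O'$. For a function $\gamma$ of $(m,W,O')$, let $\gamma^\bullet$ be its vector of coefficients in the product basis. For each fixed $m$, define the Hilbert norm
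$$[\![\gamma]\!]^2=E\big(|\gamma^\bullet|^2+|\nabla_W\gamma^\bullet|_\Xi^2\ \big|\ m\big),$$
where the gradient term is summed over the coefficients. Note that $E(\gamma^2\mid m)\le[\![\gamma]\!]^2$.

**Lemma A.2.** *If $f(m,O')$ is smooth in $m$ and has polynomial growth, then*
$$E\,\mathrm{Var}(f\mid O)\le C\sum_jK_jE\big(\omega_j^{1-\delta}[\![\partial f/\partial m_j]\!]^2\big).$$

*Proof.* Put $\gamma=\nabla_mf$. The negative log density of $(W,\zeta)$ given $O$ has Hessian at least $\mathrm{diag}(\Gamma^{-1}+D,\,I)$, where $D_j=cI(j\in S'',\,|W_j-\Delta_j|\le1)$.

Let $\beta(m,W,O')$ be any vector with $\beta_j=0$ when $|W_j-\Delta_j|>1$. Apply the Brascamp–Lieb inequality, and then (4) with $x=L^T\gamma$ and $y_j=K_jI(j\in S'')\beta_j$. Write $x-y=(L^T-I)\gamma+(\gamma-\beta)+(\beta-y)$. Averaging over $S''$ and using (2), we obtain
$$E\,\mathrm{Var}(f\mid O)\le CE\big(|\gamma|_K^2+|\beta|_K^2+|\gamma-\beta|_\Gamma^2\big).\tag{6}$$

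Fix $m$ and write $W=m+\Xi^{1/2}V$, with $V$ standard normal. Let $E_j$ integrate out the component of $V$ along the unit vector $e_j'=\Xi^{1/2}e_j/\Xi_{jj}^{1/2}$, where $e_j$ is the $j$th coordinate vector. With $\psi(x)=(1-x^2)_+^2$, choose
$$\beta_j^\bullet=\frac{\psi(W_j-\Delta_j)}{E\{\psi(W_j-\Delta_j)\mid m\}}\,E_j\gamma_j^\bullet .$$
The two factors are independent given $m$, and $E_j$ contracts both terms of $[\![\cdot]\!]$. Also $\psi^2+\psi'^2\le C\psi$, and the denominator is at least $c\omega_j^{\delta-1}$ by (3). Therefore
$$[\![\beta_j]\!]^2\le C\omega_j^{1-\delta}[\![\gamma_j]\!]^2 .\tag{7}$$

Put $\alpha=\gamma-\beta$, so that $E_j\alpha_j^\bullet=0$. Since $\Xi\preceq K$ and $\Xi_{jj}\ge1/2$, we have $\sum_je_j'e_j'^T/K_j\preceq2I$. Let $F$ be a vector-valued function in the $k$th Hermite chaos of $V$. The one-dimensional Poincaré inequality gives, in $L^2$,
$$\sum_j\|(I-E_j)F\|^2/K_j\le\sum_j\|\partial_{e_j'}F\|^2/K_j\le2k\|F\|^2 .$$
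Take $F=\sum_jx_j\alpha_{j,k}^\bullet$, where $x$ is fixed and $\alpha_{j,k}^\bullet$ is the $k$th chaos component of $\alpha_j^\bullet$. Since $E_j$ preserves each chaos, $\|F\|^2=\sum_jx_j\langle\alpha^\bullet_{j,k},(I-E_j)F\rangle$. Hence $\|F\|^2\le2k\sum_jK_jx_j^2\|\alpha_{j,k}^\bullet\|^2$.

Summing over $k$ and averaging over $x\sim N(0,\Gamma)$ gives $E(|\alpha|_\Gamma^2\mid m)\le2\sum_jK_j[\![\alpha_j]\!]^2$. Together with (6) and (7), this proves the lemma. □

### A.4 Proof of Theorem 3.1

We choose constants $\tau,A,\eta,R,\varepsilon$ in this order. Of these, $\tau,\eta,\varepsilon$ are small and $A,R$ are large. Constants written $C_A$ may also depend on $A$. Take $a$ and $K$ from Lemma A.1.

**Step 1: a pilot variable.** Independently for each $j$, let $U_j=\mathrm{sign}(m_j+\xi_j'/\sqrt2)$ with probability $1/(RK_j)$, and let $U_j=0$ otherwise. Here $\xi'$ is a new standard normal vector. The Fisher information of $U_j$ about $m_j$ is at most $C\omega_j^{\delta-1}/(RK_j)$. Put
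$$\hat m=E(m\mid U),\qquad \nu=m-\hat m,\qquad \hat\omega_j=E(\omega_j\mid U)\ge e^{\hat m_j^2}.$$
Given $U$, the law of $m$ is a log-concave tilt of a Gaussian law with covariance at most $\Gamma$. It thus satisfies a Poincaré inequality and the resulting moment bounds:
$$\mathrm{Var}(F\mid U)\le E(|\nabla F|_\Gamma^2\mid U),\qquad E(|x^T\nu|^k\mid U)^{1/k}\le Ck|x|_\Gamma .\tag{8}$$

Apply the Brascamp–Lieb inequality to $m_j$ given $U$. Use (4) with $\mathrm{Cov}(m)$ in place of $\Gamma$, with $D_k=cI(U_k\ne0)/\omega_k$, and with $y_k=RK_kL_{jk}I(U_k\ne0)$. By (2) and (3), this gives $E\nu_j^2\le CRv_j$.

Define the set of regular coordinates and the weights
$$\mathcal R=\{j:\hat\omega_j\le A,\ v_j\le\eta,\ E(\nu_j^2\mid U)\le\eta\},\qquad \varpi_j=\hat\omega_j+AI(j\notin\mathcal R).$$
One of the last two conditions defining $\mathcal R$ fails with probability at most $CRv_j/\eta$. Outside that event, $\varpi_j\le2\hat\omega_j$. For $\varepsilon$ small in terms of $A,\eta,R$, Lemma A.1(ii), (3) and Jensen's inequality give
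$$\sum_jc_j(E\varpi_j^{1+\delta})^{1/(1+\delta)}\le C,\qquad \sum_jc_j\mathbb P(j\notin\mathcal R)\le C/A .\tag{9}$$

**Step 2: reweighting.** Put $\Pi=\tau\,\mathrm{diag}(K_j\varpi_j)$ and $T=(G+\Pi)^{-1}G$. Since $Tx$ minimizes $|y-x|_G^2+|y|_\Pi^2$ over $y$, we have $|Tx-x|_G\le|x|_\Pi$. Directly, $|Tx|_{G+\Pi}\le|x|_G$. Define $p^U=TP[\hat m]$ and $P^U=TPT^T$. Then
$$E|p^U|_{G+\Pi}^2\le1,\qquad \|P^U\|_{G+\Pi}\le1,\tag{10}$$
$$E|p^U-P[\hat m]|_G^2+E\|P^U-P\|_G^2\le\tau\sum_jK_jE\big[\varpi_j\{P[\hat m]_j^2+4(PGP)_{jj}\}\big]\le C\tau .\tag{11}$$
The last inequality uses Hölder's inequality, (9), and the fact that $P[\hat m]_j$ is a conditional mean of the Gaussian variable $P[m]_j$. Put $\rho_j^2=(p_j^U)^2+(P^UGP^U)_{jj}$, so that $E\sum_jK_j\rho_j^2\le2$.

**Step 3: the statistic.** Let $g_j(x)=\Phi\{(x-\Delta_j)/\sigma_j\}$, $\hat g_j=g_j(\hat m_j)$ and $w_j=I(j\in\mathcal R)/g_j'(\hat m_j)$. Define
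$$r_j=w_j\{K_jI(j\in S')(X_j-\hat g_j)-g_j(m_j)+\hat g_j\},\qquad \chi_j=w_jg_j'(m_j).$$
Then $E(r_j\mid m,U)=0$ and $\partial r_j/\partial m_j=-\chi_j$.

For $j\ne k$, let $\phi_{jk}(m)$ be the conditional density of $(Z_j,Z_k)$ at $(\Delta_j,\Delta_k)$ given $m$. Let $\mathrm{cov}_{jk}(m)=\mathrm{Cov}(X_j,X_k\mid m)$. By the identity of Plackett (1954), $\mathrm{cov}_{jk}$ is the integral of this density as the off-diagonal covariance runs from $0$ to $\Xi_{jk}$. The covariance matrices on that path have eigenvalues in $[\lambda,2]$. The derivatives of $\mathrm{cov}_{jk}$ in $m_j$ and $\sigma_j^2$ are therefore $O(|\Xi_{jk}|)$.

Define a symmetric matrix $\tilde P$ with zero diagonal as follows. For distinct $j,k\in\mathcal R$, put $\tilde P_{jk}=P_{jk}^U/\{w_jw_k\phi_{jk}(\hat m)\}$. For the other distinct pairs, put $\tilde P_{jk}=P_{jk}^U$. On $\mathcal R$ we have $\hat m_j^2\le\log A$, so the reciprocal of the denominator is within $C_A|\Xi_{jk}|$ of $1$. For $j\in\mathcal R$, the Cauchy–Schwarz inequality and $v_j\le\eta$ give
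$$\sum_k|\tilde P_{jk}-P_{jk}^U|+\sum_k|\tilde P_{jk}\Xi_{jk}|\le C_A\sqrt\eta\,\rho_j,\qquad |1-\chi_j|\le C_A\min(1,|\nu_j|).\tag{12}$$
We use (12) together with (8) and the bound $|x|_\Gamma\le\sum_k|x_k|$.

The statistic is $\Psi=\Psi_0+\Psi_1+\Psi_2$, where
$$\begin{aligned}\Psi_0&=E\{Q_P(m)\mid U\}+2\nu^Tp^U+\nu^TP^U\nu-E(\nu^TP^U\nu\mid U),\\ \Psi_1&=2(p^U+\tilde P\nu)^Tr,\\ \Psi_2&=\sum_{j\ne k}\tilde P_{jk}\{r_jr_k-w_jw_k\mathrm{cov}_{jk}(m)\}.\end{aligned}$$
Put $f(m,O')=E(\Psi\mid m,O')$. When the law of $W$ is perturbed, these functions, the map $m=LY$ and the conditional law of $U$ given $m$ are all held fixed.

**Step 4: the derivative of $Ef=E\Psi$.** Put $y_j=\dot m_j-z_j(m_j-\Delta_j)/(2\sigma_j^2)$. Then $E(X_j\mid Y)$ has derivative $g_j'(m_j)y_j$, and $\sum_jEy_j^2/K_j\le C$. Differentiating $EQ_P(W)$ after conditioning on $Y$ shows that the quantity in Lemma A.1(iii) equals
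$$\mathcal S=E\{q_YQ_P(m)\}+2E(y^TP[m])+\sum_{j\ne k}P_{jk}\dot\Xi_{jk}.\tag{13}$$
We match these three terms with $\Psi_0,\Psi_1,\Psi_2$. The last two statistics are centered given $(m,U)$, so only the change in the conditional law of $W$ affects their means.

The derivative of $E\Psi_0$ is $E(q_Y\Psi_0)$. The difference $\Psi_0-Q_P(m)$ equals $2\nu^T(p^U-P[\hat m])+\nu^T(P^U-P)\nu$, centered given $U$. Its second moment is at most $C\tau$, by (8) and (11). As $Eq_Y^2\le1$, we recover the first term of (13) within $C\sqrt\tau$.

The derivative of $E\Psi_1$ is $2\sum_jE\{\chi_j(p^U+\tilde P\nu)_jy_j\}$. For $j\notin\mathcal R$ we have $\chi_j=0$. For $j\in\mathcal R$,
$$\chi_j(p^U+\tilde P\nu)_j-P[m]_j=(p^U-P[\hat m])_j+((\tilde P-P)\nu)_j+(\chi_j-1)(p^U+\tilde P\nu)_j .$$
By (8), (9), (11) and (12),
$$\sum_jK_jE\{\chi_j(p^U+\tilde P\nu)_j-P[m]_j\}^2\le CA^{-1/2}+C\tau+C_A\eta^{1/2}.$$
We recover the second term of (13) within $C$ times the square root of this bound.

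The derivative of $E\Psi_2$ is
$$E\sum_{j\ne k}\tilde P_{jk}w_jw_k\big\{\dot\Xi_{jk}\phi_{jk}(m)+O(|\Xi_{jk}|)(|\dot m_j|+|z_j|+|\dot m_k|+|z_k|)\big\}.$$
The remainder terms total at most $C_A\sqrt\eta$, by (12). The main term is the expectation of $\sum P_{jk}^U\dot\Xi_{jk}\phi_{jk}(m)/\phi_{jk}(\hat m)$ over distinct $j,k\in\mathcal R$. Recall that $\dot\Xi=KPK$ and $\|P\|_K\le1$. Replacing the density ratio by $1$ costs $C_A\sqrt\eta$. Replacing $P^U$ by $P$ costs $C\sqrt\tau$. Restoring the irregular coordinates costs at most $2\sum_jc_j\mathbb P(j\notin\mathcal R)\le C/A$.

Altogether, the derivative of $Ef$ is at least
$$1-C\sqrt\varepsilon-C\sqrt\tau-CA^{-1/4}-C_A\eta^{1/4}.\tag{14}$$

**Step 5: the size of $\Psi$.** Here $[\![\cdot]\!]$ is computed with $U$ fixed. In the basis of Section A.3,
$$r_j=\bar r_j+w_j\sqrt{K_j-1}\,(\pi_j-\hat g_j)\,n_j^{(1)}+w_j\sqrt{K_j\pi_j(1-\pi_j)}\;n_j^{(2)},$$
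where $\bar r_j=w_j\{\pi_j-g_j(m_j)\}$. Suppose that $x_0$ and $x$ depend only on $(m,U)$. The Gaussian Poincaré inequality and $\Xi\preceq K$ give
$$[\![x_0+x^Tr]\!]^2\le x_0^2+C\sum_kK_kx_k^2w_k^2\,E\Big\{(\pi_k-\hat g_k)^2+\pi_k(1-\pi_k)+\frac{\pi_k'^2}{\pi_k(1-\pi_k)}\,\Big|\,m,U\Big\},$$
where $\pi_k'=d\pi_k/dW_k$. The last expectation is a bounded Lipschitz function of $m_k$. At $m_k=\hat m_k$, its first two terms sum to $\hat g_k(1-\hat g_k)\le Cg_k'(\hat m_k)$. The third integrand is at most $C(1+|W_k|)\pi_k'$, and so contributes at most $C(1+|\hat m_k|)g_k'(\hat m_k)$. By (3),
$$[\![x_0+x^Tr]\!]^2\le x_0^2+\sum_{k\in\mathcal R}K_kx_k^2\{C\hat\omega_k+C_A\min(1,|\nu_k|)\}.\tag{15}$$
In particular, $E[\![\Psi_1]\!]^2\le C_A$.

The constant coefficient of $\Psi_2$ is $\bar r^T\tilde P\bar r$, centered given $(m,U)$. Its other coefficients are $2(\tilde P\bar r)_j$ times a nonconstant-basis coefficient of $r_j$, and $2\tilde P_{jk}$ times two such coefficients. These coefficients of $r_j$ depend on $W$ only through $W_j$. They and their derivatives are at most $C_A\sqrt{K_j}$, while $|d\bar r_j/dW_j|\le C_A$. Two applications of the Poincaré inequality give $[\![\Psi_2]\!]^2\le C_A\|\tilde P\|_K^2\le C_A$.

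Finally, $\mathrm{Var}\,\Psi_0\le C$ by Lemma A.1(ii), (8) and (10). Hence
$$\mathrm{Var}f\le E[\![\Psi-E\Psi]\!]^2\le C_A .\tag{16}$$

**Step 6: dependence on $m$.** With $U$ and $O'$ fixed, and $\partial_j=\partial/\partial m_j$,
$$\tfrac12\partial_j\Psi=(1-\chi_j)\{p^U+\tilde P(\nu+r)\}_j+\{(P^U-\tilde P)\nu\}_j-\sum_{k\ne j}\tilde P_{jk}w_jw_k\,\partial_j\mathrm{cov}_{jk}.$$
Hölder's inequality gives $E(\omega_j^{1-\delta}F\mid U)\le\hat\omega_j^{1-\delta}E(F^{1/\delta}\mid U)^\delta$ for $F\ge0$. For $j\in\mathcal R$, (8), (12) and (15) then yield
$$E(\omega_j^{1-\delta}[\![\partial_j\Psi]\!]^2\mid U)\le C_A\eta^{\delta/2}\rho_j^2 .$$
For $j\notin\mathcal R$, we have $\partial_j\Psi=2(p^U+P^U\nu+P^Ur)_j$ and $\hat\omega_j^{1-\delta}\le A^{-\delta}\varpi_j$. By (8) and (15),
$$E(\omega_j^{1-\delta}[\![\partial_j\Psi]\!]^2\mid U)\le CA^{-\delta}(1+C_A\eta^\delta)\,\varpi_j\big\{(p_j^U)^2+(P^U(\Gamma+\Pi/\tau)P^U)_{jj}\big\}.$$
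After multiplication by $K_j$, these bounds can be summed using (10).

It remains to account for the dependence of the law of $U$ on $m$. Let $\ell_j^U$ be the score of $U_j$ with respect to $m_j$. Then
$$\partial_jf=E(\partial_j\Psi\mid m,O')+E\{(\Psi-E\Psi)\ell_j^U\mid m,O'\}.$$
Jensen's inequality reduces the first term to the preceding bounds. Given $m$, the $\ell_j^U$ are orthogonal and have variance at most $C\omega_j^{\delta-1}/(RK_j)$. Bessel's inequality in the Hilbert norm $[\![\cdot]\!]$ and (16) show that the second term contributes at most $C_A/R$ to the bound in Lemma A.2. We conclude that
$$E\,\mathrm{Var}(f\mid O)\le C\tau^{-2}A^{-\delta}(1+C_A\eta^\delta)+C_A\eta^{\delta/2}+C_A/R .\tag{17}$$

**Step 7: conclusion.** Let $q$ be the score of $(Y,O)$, so that $Eq^2\le C$ by Lemma A.1(iv). Choose $\tau,A,\eta,R,\varepsilon$ in order so that (9) holds, (14) is at least $1/2$, and (17) times this bound on $Eq^2$ is at most $1/16$. These choices depend only on $h,\kappa,M$.

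Put $\hat f=E(f\mid O)$. The derivative of $E\hat f$ is
$$E(\hat fq)\ge E(fq)-\{E\,\mathrm{Var}(f\mid O)\,Eq^2\}^{1/2}\ge1/4 .$$
The statistic $\hat f$ is a function of $X$ and of the independent sets $S',S''$. The Cramér–Rao inequality and (16) give $I_X(a)\ge1/(16C_A)$. Since $I_Z^*(a)\le CK_*^2$, the theorem follows. □

### A.5 Proof of Theorem 3.2

The local notation of Sections A.1–A.4 is no longer in force. Take $N$ blocks of size $r=\lceil N^{h/(1-h)}\log^2N\rceil$, and put $p=Nr$. Let $g_0,\dots,g_N$ and all the variables $\xi$ be independent standard normals. Put $F_i=\tau(g_i-\bar g)$ for $1\le i\le N$, where $\bar g$ is the mean of $g_1,\dots,g_N$ and $\tau^2(1-1/N)=h(1-1/p)$. Define
$$Z_0=\sqrt h\,g_0+\sqrt{1-h}\,\xi_0,\qquad Z_{ik}=V_i+\sqrt{1-h}\,\xi_{ik},\qquad V_i=F_i+\sqrt{h/p}\,g_0,$$
for $1\le k\le r$. The covariance $\Sigma_0$ of this system has unit diagonal and satisfies $\Sigma_0\succeq(1-h)I$.

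Let $x=p^{-1/2}(0,1,\dots,1)^T$. Since $\sum_iF_i=0$, the matrix $\Sigma_0$ acts on the span of $e_0$ and $x$ as $\begin{pmatrix}1&h\\h&1\end{pmatrix}$. The score $S=x^T\Sigma_0^{-1}Z$ for a mean shift along $x$ therefore has variance $v=1/(1-h^2)$. Let $X^+$ consist of $Z_0$ and the signs of the $Z_{ik}$. We bound $J=\mathrm{Var}\,E(S\mid X^+)$.

Put $w(y)=(1+y^2)^{-1/2}\exp\{y^2/(2-2h)\}$. Given the $V_i$, the blocks of signs have independent centered scores $\ell_i$ with respect to $V_i$, of variance at most $Cr/w(V_i)$. Put
$$\pi_i=w(V_i)\Big/\sum_kw(V_k),\qquad y_i=1-N\pi_i .$$
For a bounded function $\varphi(X^+)$ with conditional mean $\bar\varphi(F,g_0)$,
$$\sqrt p\,E(\varphi S)=E\sum_i\partial_i\bar\varphi=E\Big(\varphi N\sum_i\pi_i\ell_i\Big)+E(y^T\nabla_F\bar\varphi).$$
The field $y$ is tangent to the hyperplane $\sum_iF_i=0$. Gaussian integration by parts on that hyperplane writes the last term as $E(\varphi D)$, where
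$$ED^2\le\tau^{-2}E|y|^2+E\|\nabla y\|_F^2\le CN^2E(1+\max_iV_i^2)\le CN^2\log N .$$
Consequently,
$$J\le C\Big\{\frac{N\log N}{r}+E\frac{N}{\sum_iw(V_i)}\Big\}.\tag{18}$$

If $h=1/2$, then $Ew(g_1/\sqrt2)=\infty$. The law of large numbers, applied to truncations of $w$, gives $N^{-1}\sum_iw(V_i)\to\infty$ in probability. Since $w\ge c$, (18) implies $J\to0$.

If $h>1/2$, note that $\max_i|V_i|\ge\sqrt h(\max_ig_i-\min_ig_i)/2$, where $1\le i\le N$. Both $\max_ig_i$ and $-\min_ig_i$ exceed $(2\log N-6\log\log N)^{1/2}$, except with probability $2e^{-c\log^2N}$. Hence
$$J\le N^{1-h/(1-h)}(\log N)^C\le p^{1-2h}(\log p)^{C}.\tag{19}$$

Now take two independent copies of the system, with $N$ as large as possible subject to $2(p+1)\le d$. Pad them with independent coordinates. Let $a=(0,H)$, where $H$ has the block $xx^T$ between the two copies and is zero elsewhere. Its score is $S^{(1)}S^{(2)}$. Each rescaling score is a sum of functions of a single copy or of the padding, and so is orthogonal to it. Thus $I_Z^*(a)=v^2\ge1$, while $I_X(a)\le J^2$. Since $p\asymp d$, the theorem follows. □

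### A.6 Proof of Proposition 3.1

Take loadings $\beta_j=\sqrt h$ on half of the coordinates and $\beta_j=\sqrt h/2$ on the rest, with diagonal $\Sigma_u$. Let $x_j=d^{-1/2}$ on the first half and $x_j=-2d^{-1/2}$ on the second. Then $x^T\beta=0$. The influence function of the Pearson estimator is $(x^TZ)^2-\sum_j(1-\beta_j^2)x_j^2Z_j^2$, whose variance is bounded.

At $\Delta=0$, the bridge function between Kendall's tau and $\Sigma_{jk}$ is $\pi^{-1}\arcsin\Sigma_{jk}$, and its derivatives in the cutoffs vanish. The rank-based influence function is therefore the centered version of
$$\frac\pi2\sum_{j\ne k}x_jx_k\sqrt{1-\beta_j^2\beta_k^2}\;\mathrm{sign}(Z_jZ_k).$$
Given the value $y$ of the factor, this sum has mean $\pi d\,G(y)/8+O(1)$, where
$$G=\sqrt{1-h^2}\,g_1^2-4\sqrt{1-h^2/4}\,g_1g_2+4\sqrt{1-h^2/16}\,g_2^2 .$$
Here $g_1(y)$ and $g_2(y)$ are the conditional means of a sign in the two halves. Since $G(0)=0$ and $G(\infty)>0$, the function $G$ is not constant. The variance is thus at least $cd^2$. □

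### A.7 Proof of Theorem 4.1

Put $\epsilon_n=\sqrt{\log d/n}$ and split the sample in half. We use Theorems 3.1 and 4.2 of Fan et al. (2014). They apply when the cutoffs are bounded and the correlations are bounded away from $\pm1$, which holds here because $|\Sigma_{jk}|\le1-1/\kappa$. They give entrywise error $C\epsilon_n$ for $\widehat\Sigma^{\rm rank}$, and $CK^2\epsilon_n$ for the associated CLIME estimator $\widetilde\Omega$ when $\Omega$ has $\ell_1$ norm at most $K$. Together with Hoeffding's inequality for the cutoffs, the first half therefore gives, with probability at least $1-C/d$,
$$\|\widehat\Sigma^{\rm rank}-\Sigma\|_{\max}+\max_j|\widehat\Delta_j-\Delta_j|\le C\epsilon_n,\qquad \|\widetilde\Omega-\Omega\|_{\max}\le C_1s\epsilon_n .$$
Condition on a first half for which these bounds hold.

For each $(j,k)$, let $S$ contain $j$, $k$, and every $l$ with $\max(|\widetilde\Omega_{jl}|,|\widetilde\Omega_{kl}|)>C_1s\epsilon_n$. Then $|S|\le2s$. The matrix $(\Omega_{S^cS^c})^{-1}$ is a conditional covariance, so its entries are at most $1$ in absolute value. Hence
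$$|\Omega_{jk}-(\Sigma_{SS}^{-1})_{jk}|=|\Omega_{jS^c}(\Omega_{S^cS^c})^{-1}\Omega_{S^ck}|\le Cs^4\epsilon_n^2 .\tag{20}$$

Let $\theta$ be the parameter of $X_S$, let $\hat\theta$ be its pilot estimate, and put $\varphi(\theta)=(\Sigma_{SS}^{-1})_{jk}$. Then $|\hat\theta-\theta|\le Cs\epsilon_n$. Absorbing the estimation error into $\Sigma_u$ shows that the segment joining $\theta$ and $\hat\theta$ lies in $\mathcal F(h,2\kappa,M+1)$. On this segment, $\varphi$ has a bounded Hessian.

Let $\psi(X_S)$ be the binary score at $\hat\theta$ in the direction $J_X^{-1}\nabla\varphi$. Define $\widehat\Omega_{jk}$ as $\varphi(\hat\theta)$ plus the average of $\psi$ over the second half.

Under $\hat\theta$, we can write $\psi=E(q\mid X_S)$, where $q$ is the Gaussian score with the optimal rescaling direction added. Two applications of Theorem 3.1 give
$$Eq^2=\nabla\varphi^TJ_X^{-1}J_ZJ_X^{-1}\nabla\varphi\le C\,\nabla\varphi^TJ_Z^{-1}\nabla\varphi\le C .$$
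For the last inequality, let $\Omega'$ be the precision matrix at $\hat\theta$. The oracle influence function is $-(\Omega'Z)_j(\Omega'Z)_k+\Omega'_{jk}(Z_j^2+Z_k^2)/2$, and $\Omega'\preceq2\kappa I$. Since $q$ is a quadratic polynomial in Gaussian variables, both $q$ and $\psi$ have bounded subexponential norm.

Let $\mathcal L$ be the likelihood ratio of $Z_S-\Delta_S$ under $\theta$ against $\hat\theta$. After whitening, the mean and covariance differ by $\mu$ and $B$, with $|\mu|+\|B\|_F\le C|\theta-\hat\theta|$. Expanding
$$E\mathcal L^2=\det(I-B^2)^{-1/2}\exp\{\mu^T(I-B)^{-1}\mu\}$$
shows that $\mathcal L-1$ is within $C|\theta-\hat\theta|^2$, in $L^2$, of the score in the direction $\theta-\hat\theta$. Therefore
$$E_\theta\psi=\varphi(\theta)-\varphi(\hat\theta)+O(s^2\epsilon_n^2).$$
By the Cauchy–Schwarz inequality, $\psi$ also has bounded subexponential norm under $\theta$. Bernstein's inequality, a union bound over $(j,k)$ and (20) give error at most $C(\epsilon_n+s^4\epsilon_n^2)\le C\epsilon_n$.

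The bound (20) does not use $h<1/2$. If $Z$ is observed, invert the second-half sample second-moment matrix of $Z_S$ instead. The $\{j,k\}$ block of this inverse is a scaled inverse Wishart matrix with $n/2-O(s)$ degrees of freedom. Chi-square tail bounds give error $C(\epsilon_n+s/n)$ simultaneously for all pairs, which proves the last assertion. □

### A.8 Proof of Theorem 4.2

Use the system of Section A.5, with $N$ as large as possible subject to $2(p+1)\le s$. Take $\lfloor d/s\rfloor$ independent pairs of copies, pad with independent coordinates, and set $\Delta=0$. Under the $i$th hypothesis, add $tH$ to the covariance of the $i$th pair, where
$$t=c_0\bar J^{-1}\sqrt{\log d/n},\qquad \bar J=\max(J,1/s).$$
Since $n\ge s^4\log d$, we have $t\le c_0\bar J$, which tends to zero with $s$. Absorbing $tH$ into $\Sigma_u$ shows that every hypothesis lies in $\mathcal G(h,\kappa,M,s)$.

Inversion on the four-dimensional invariant subspace shows that the precision entry joining the two copies of $Z_0$ in the perturbed pair is
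$$-\frac{th^2v^2}{1-t^2v^2}.$$
Distinct hypotheses are thus at least $t/4$ apart in $\|\cdot\|_{\max}$.

The perturbation only introduces correlation $tv$ between $S^{(1)}$ and $S^{(2)}$. By Mehler's formula, the likelihood ratio against the unperturbed law is $1+tS^{(1)}S^{(2)}$ plus a remainder of $L^2$ norm at most $Ct^2$. Conditioning on the observed data, including the copies of $Z_0$, gives
$$\chi^2\le(tJ+Ct^2)^2\le Ct^2\bar J^2 .$$
For $n$ observations, each hypothesis therefore has Kullback–Leibler divergence at most $Cc_0^2\log d$ from the unperturbed law. There are at least $\sqrt d/2$ hypotheses. For small $c_0$ and large $s$, Fano's inequality shows that every estimator has error at least $t/8$ with probability at least $1/2$ under one of them.

Take $\Lambda_h(s)=c_0/(8\bar J)$. It tends to infinity by Section A.5, and (19) gives the stated lower bound when $h>1/2$. □

## References

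Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Cheng, Z. and Chen, S. (2026). Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.

Cohen, J. (1983). The cost of dichotomization. *Appl. Psychol. Meas.* 7.

Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *Ann. Statist.* 50.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75.

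Fan, J., Liu, H., Ning, Y. and Zou, H. (2014). High dimensional semiparametric latent graphical model for mixed data. arXiv:1404.7236.

Feng, H. and Ning, Y. (2019). High-dimensional mixed graphical model with ordinal data: Parameter estimation and statistical inference. *AISTATS*.

Göbler, K., Miloschewski, A., Drton, M. and Mukherjee, S. (2022). High-dimensional undirected graphical models for arbitrary mixed data. arXiv:2211.11700.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47.

Jöreskog, K. G. and Moustaki, I. (2001). Factor analysis of ordinal variables: A comparison of three approaches. *Multivariate Behav. Res.* 36.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97.

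Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Yoon, G., Carroll, R. J. and Gaynanova, I. (2020). Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika* 107.

Zou, G. and Vershynin, R. (2026). On the subgaussianity of quantized linear maps: An AI-assisted note. arXiv:2605.27563.
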